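# ON THE ADJACENCY OF DIRECTED TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murty's rule for the adjacency of two directed tours on $n$ cities is examined. One of its two implications is false for every $n\ge 6$, so the rule cannot be proved as stated; it is valid for $n\le5$. A corrected rule, valid for all $n$, is given a short proof. Rao's sufficient condition for nonadjacency is shown to be necessary for all pairs exactly when $n\le 8$. When $n$ is unrestricted, no fixed number of other tours suffices to exhibit nonadjacency.

## 1. Introduction

A traveling salesman's tour of $n\ge3$ cities is a permutation $t$ of the cities that has a single cycle, $t(i)$ being the city visited after $i$. It is recorded by the matrix with entry 1 in the cells $(i,t(i))$ and 0 elsewhere. Let $\{t\}$ be this set of cells, and let $K_T$ be the convex hull of all tours.

The main theorem of Murty [6, Theorem 2] asserts that distinct tours $t_1,t_2$ are nonadjacent vertices of $K_T$ if and only if

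**(M)** some tour $t_3\ne t_1,t_2$ satisfies $\{t_1\}\cap\{t_2\}\subseteq\{t_3\}\subseteq\{t_1\}\cup\{t_2\}$.

**This assertion is false, so no proof of it at full strength is possible.** In cycle notation, the tours

$$t_1=(1\,2\,3\,4\,5\,6),\qquad t_2=(1\,4\,3\,6\,5\,2),\qquad t_3=(1\,4\,5\,2\,3\,6) \tag{1}$$

satisfy (M), yet $t_1$ and $t_2$ are adjacent. A direct check, independent of the rest of the paper, is given in §4.2. The error lies in [6, Lemma 1], which claims that $t_1+t_2-t_3$ is always a tour. Here it is $(1\,2)(3\,4)(5\,6)$.

Turning that claim into a hypothesis gives the sufficient condition for nonadjacency due to Rao [10] (see also [7]):

**(R)** $t_1+t_2=t_3+t_4$ for some tours $t_3,t_4$ other than $t_1,t_2$.

As I recall it, Rao's paper also points out that (M) is not sufficient and that (R) is not necessary. I have not been able to consult it, and I claim no priority for the counterexamples or their sizes.

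We prove a corrected rule (Theorem 1) and find exactly the values of $n$ for which (M) and (R) characterize nonadjacency (Theorem 2). We then show that, for unrestricted $n$, the family of sets occurring in the corrected rule can be arbitrary (Theorem 3). The proofs use none of the cited results.

## 2. Notation

An *assignment* is any permutation of the cities, identified with its matrix. Products are read from right to left, and $[k]=\{1,\dots,k\}$.

Let $V$ be a set of assignments, and let $a,b\in V$ be distinct. They are *adjacent* in $V$ if the segment $[a,b]$ is an edge of the convex hull of $V$. Equivalently, no convex combination of members of $V$ that lies on $[a,b]$ gives positive weight to a member other than $a,b$. When there is such a combination, its members of positive weight other than $a,b$ are said to form a *witness set*.

The *orbits of the pair* $a,b$ are the orbits $O_1,\dots,O_k$ of $a^{-1}b$ that have at least two elements. They partition the cities at which $a$ and $b$ differ. For $S\subseteq[k]$, let $a_S$ be the map that agrees with $b$ on $\bigcup_{j\in S}O_j$ and with $a$ elsewhere. Thus $a_\emptyset=a$ and $a_{[k]}=b$. The *family of the pair* is

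$$\mathcal F=\{S:\ \emptyset\ne S\subsetneq[k],\ a_S\in V\}.$$

Let $D_j$ be the matrix that equals $b-a$ in the rows $O_j$ and is zero in the other rows. The $D_j$ are nonzero and occupy disjoint rows, so they are linearly independent. Moreover,

$$a_S=a+\sum_{j\in S}D_j. \tag{2}$$

## 3. General theory

The correct requirement for nonadjacency is that the members of $\mathcal F$ can be weighted so as to cover all the orbits equally.

**THEOREM 1.** *Distinct assignments $a,b\in V$ are nonadjacent in $V$ if and only if the system*

$$\sum_{S\in\mathcal F,\ S\ni j}w_S=1\quad(j\in[k]),\qquad w_S\ge0\quad(S\in\mathcal F) \tag{3}$$

*has a solution. The witness sets are exactly the sets $\{a_S:w_S>0\}$ given by the solutions.*

The decomposition into orbits is classical; see Heller [4] for tours and Balinski and Russakoff [1] for assignments. Theorem 1 is the definition of an edge written in these coordinates. System (3) is the balancing condition of cooperative game theory [11].

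*Proof.* We first show that *the assignments with all their cells in $\{a\}\cup\{b\}$ are exactly the $a_S$.* A map with these cells agrees with $b$ on some set $U$ of cities at which $a$ and $b$ differ, and with $a$ elsewhere. It is a bijection if and only if $b(U)=a(U)$. This says that $a^{-1}b(U)=U$, that is, that $U$ is a union of orbits.

Suppose that a convex combination equals $(1-\lambda)a+\lambda b$ and has a witness set. A member of positive weight has no cell outside $\{a\}\cup\{b\}$, so the combination has the form $\sum\beta_Sa_S$. Comparing the coefficients of $D_j$ by (2), we get

$$\sum_{S\in\mathcal F,\ S\ni j}\beta_S=\lambda-\beta_{[k]}\qquad(j\in[k]).$$

The left side is positive for some $j$, and the right side does not depend on $j$. Dividing by it gives (3).

Conversely, let $w$ solve (3), and put $W=\sum w_S\ge1$. By (2),

$$\sum_{S\in\mathcal F}w_Sa_S=Wa+\sum_jD_j=(W-1)a+b.$$

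Dividing by $W$ gives a convex combination on $[a,b]$ with the stated witness set. ∎

**COROLLARY 1.** *Two distinct assignments are adjacent in the set of all assignments if and only if $k=1$. In particular, the neighbors of the identity are the permutations with exactly one cycle of length greater than 1.*

*Proof.* If $k=1$, then $\mathcal F$ is empty. If $k\ge2$, give weight 1 to each singleton and 0 to the other sets. ∎

The second statement is the result of Heller that appears as Theorem 1 of [6].

## 4. Tests for nonadjacent tours

From now on $V$ is the set of tours, $a=t_1$ and $b=t_2$. Every $a_S$ contains the cells common to $a$ and $b$. Hence the first paragraph of the proof of Theorem 1, together with (2), shows that

- (M) holds if and only if $\mathcal F$ is nonempty;
- (R) holds if and only if $\mathcal F$ contains a set and its complement.

**THEOREM 2.** *Let $n\ge3$.*

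(i) *Every nonadjacent pair of tours satisfies* (M). *The converse holds for all pairs on $n$ cities if and only if $n\le5$.*

(ii) *Every pair of tours satisfying* (R) *is nonadjacent. The converse holds for all pairs on $n$ cities if and only if $n\le8$.*

The proof also recovers the known fact that any two tours are adjacent when $n\le5$; compare [8].

*Proof.* If (3) has a solution, then $\mathcal F$ is nonempty. Two complementary sets, each of weight 1, solve (3). This proves the first sentence of each part.

*Small $n$.* All tours have the same sign, and $a^{-1}a_S$ is the product of the cycles of $a^{-1}b$ indexed by $S$. Therefore $[k]$, each $S\in\mathcal F$, and the complement of each such $S$ all index an even number of orbits of even size.

In particular, if $S\in\mathcal F$, neither $S$ nor its complement indexes just one orbit of size 2. Each therefore accounts for at least three cities, and $n\ge6$. So for $n\le5$ no pair satisfies (M), and all pairs are adjacent.

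Now let $n\le8$, so that $k\le4$, and suppose that (3) has a solution. Then $k\ge2$. We show that (R) holds.

*Case 1: $k=2$.* System (3) requires both $\{1\}$ and $\{2\}$ to lie in $\mathcal F$.

*Case 2: $k=3$.* Three orbits of odd size would need nine cities. Hence exactly two orbits, say $O_1$ and $O_2$, have even size. The only possible members of $\mathcal F$ are $\{1,2\}$ and $\{3\}$, and (3) requires both.

*Case 3: $k=4$.* All orbits have size 2, so all members of $\mathcal F$ have two elements. Put $w_S=0$ for $S\notin\mathcal F$, and number the orbits so that $w_{\{1,2\}}>0$. Add the equations for $j=1,2$ and subtract those for $j=3,4$. This gives $w_{\{3,4\}}=w_{\{1,2\}}>0$.

*Large $n$.* We use Lemma 1 below with $m=3$ and $v=1$.

The choice $(d_1,d_2)=(1,-1)$ gives, for every $n\ge6$, two tours with $k=2$ and $\mathcal F=\{\{1\}\}$. They satisfy (M). They are adjacent, since the equation for $j=2$ in (3) reads $0=1$.

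The choice $(d_1,d_2,d_3)=(1,1,1)$ gives, for every $n\ge9$, two tours with $k=3$ and $\mathcal F=\{\{1\},\{2\},\{3\}\}$. They fail (R). They are nonadjacent, since unit weights solve (3). ∎

**LEMMA 1.** *Let $k,m\ge2$, and let $v,d_1,\dots,d_k$ be integers with every $d_j$ prime to $m$. For each $n\ge km$ there is a pair of assignments $a,b$ on $n$ cities, with $k$ orbits, such that for all $S\subseteq[k]$,*

$$a_S\text{ is a tour}\iff v+\sum_{j\in S}d_j\ \text{ is prime to } m.$$

The construction is a cyclic covering of a directed cycle, of the kind familiar from voltage graphs [3].

*Proof.* First let $n=km$. Write the cities as $\langle j,x\rangle$ with $j\in[k]$ and $x\in\mathbb Z/m\mathbb Z$, and call the cities with a given $j$ a *layer*. Define

$$a\langle j,x\rangle=\begin{cases}\langle j+1,x\rangle,&j<k,\\ \langle 1,x+v\rangle,&j=k,\end{cases}\qquad\quad b\langle j,x\rangle=a\langle j,x+d_j\rangle .$$

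Since each $d_j$ is prime to $m$, the orbits of $a^{-1}b$ are the layers. The assignment $a_S$ passes through the layers in cyclic order, and in $k$ steps it takes $\langle1,x\rangle$ to $\langle1,x+v+\sum_{j\in S}d_j\rangle$. It is a tour exactly when this translation of the first layer has a single cycle, which is the stated condition.

To add a city $c'$, fix an old city $c$. In every $a_S$, replace the cell $(c,a_S(c))$ by $(c,c')$ and $(c',a_S(c))$. The orbits of the pair are unchanged, except that $c'$ takes the place of $c$. Each $a_S$ keeps its number of cycles. Repeating this step gives every $n\ge km$. ∎

### 4.1. A construction of tours with a prescribed family

One might hope to repair (M) and (R) by allowing three other tours, or some larger fixed number. The following theorem rules this out.

**THEOREM 3.** *Let $k\ge2$, and let $\mathcal G$ be any family of nonempty proper subsets of $[k]$. For every sufficiently large $n$, some pair of tours on $n$ cities has $k$ orbits and family $\mathcal G$.*

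The closest earlier result is that of Billera and Sarangarajan [2]. They show that every 0–1 polytope in $\mathbb R^k$ with $q$ vertices is affinely equivalent to a face of $K_T$ once $n\ge(4(2^k-q)+1)k$; the bound is quoted from [5]. Theorem 3 is a variant in which the face is cut out by the cells of two tours. Its proof is short, but in general uses far more cities.

*Proof.* Call a nonempty proper subset of $[k]$ *forbidden* if it is not in $\mathcal G$. If no set is forbidden, apply Lemma 1 with $v=d_1=\dots=d_k=1$ and a prime $m>k+1$.

Otherwise choose distinct primes $p_R>k$, one for each forbidden set $R$, and let $m$ be their product. By the Chinese remainder theorem there are integers $v,d_1,\dots,d_k$ such that, modulo each $p_R$,

$$v\equiv|R|,\qquad d_j\equiv-1\quad(j\in R),\qquad d_j\equiv1\quad(j\notin R).$$

Every $d_j$ is prime to $m$, and

$$v+\sum_{j\in S}d_j\equiv|R\setminus S|+|S\setminus R|\pmod{p_R}.$$

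The right side lies between 0 and $k$, so it is divisible by $p_R$ exactly when $S=R$. By Lemma 1, $a_S$ is a tour exactly when $S$ is not forbidden. This includes $S=\emptyset$ and $S=[k]$. ∎

**COROLLARY 2.** *For each $k\ge2$ and all $n$ sufficiently large in terms of $k$, there exist*

(a) *two nonadjacent tours whose only witness set has $k$ members;*

(b) *two adjacent tours for which $2^{k-1}-1$ different tours $t_3$ satisfy* (M).

*Proof.* For (a), let $\mathcal G$ consist of the singletons. The only solution of (3) gives each of them weight 1.

For (b), let $\mathcal G$ consist of the proper subsets containing 1. In a solution of (3), the equation for $j=1$ would make the total weight 1. The other equations would then force every set of positive weight to be $[k]$, which is impossible. ∎

Theorem 1 is not offered as a fast test, since $\mathcal F$ may be very large. Papadimitriou [9] proved that deciding nonadjacency of two tours is NP-complete.

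### 4.2. Numerical examples

Consider the tours $t_1,t_2$ in (1). Their cells allow the following moves.

| From city | 1 | 3 | 5 | 2 | 4 | 6 |
|---|---|---|---|---|---|---|
| Next city in $t_1$ | 2 | 4 | 6 | 3 | 5 | 1 |
| Next city in $t_2$ | 4 | 6 | 2 | 1 | 3 | 5 |

No city may be entered twice. So in an assignment formed from these cells, the three odd cities all follow the same tour, and so do the three even cities. This leaves four assignments.

Give cost 1 to the cells $(1,4)$ and $(2,3)$, cost 0 to the other ten cells of $t_1$ and $t_2$, and cost 2 to all remaining cells.

| Odd cities follow | Even cities follow | Assignment | Tour? | Cost |
|---|---|---|---|---|
| $t_1$ | $t_1$ | $t_1=(1\,2\,3\,4\,5\,6)$ | yes | 1 |
| $t_2$ | $t_2$ | $t_2=(1\,4\,3\,6\,5\,2)$ | yes | 1 |
| $t_2$ | $t_1$ | $t_3=(1\,4\,5\,2\,3\,6)$ | yes | 2 |
| $t_1$ | $t_2$ | $(1\,2)(3\,4)(5\,6)$ | no | 0 |

Every tour outside the table uses a cell of cost 2. Thus $t_1$ and $t_2$ are the only tours of minimum cost, and they span an edge of $K_T$. They have no common cell, and $t_3$ satisfies (M). This disproves both Theorem 2 and Lemma 1 of [6].

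The argument in [6, §4.1] that the algorithm given there reaches every adjacent tour relies on the false implication. No claim about that algorithm is made here.

The nine-city pair in the proof of Theorem 2 is $t_1(i)=i+1$ and $t_2(i)=i+4$, taken modulo 9. The only other tours formed from their cells are

$$s_1=(1\,5\,6\,7\,2\,3\,4\,8\,9),\quad s_2=(1\,2\,6\,7\,8\,3\,4\,5\,9),\quad s_3=(1\,2\,3\,7\,8\,9\,4\,5\,6).$$

No two of these sum to $t_1+t_2$. Nevertheless $s_1+s_2+s_3=2t_1+t_2$, so $t_1$ and $t_2$ are nonadjacent.
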